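# Exact Sample-Size Exponents for KL-Free Adversarial Risk Bounds for Smoothed Classifiers on Bounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a classifier at individual inputs. Mustafa et al. (2024) turn the certificates of the training points into a bound on the population adversarial risk, at the price of stochastic weights and a KL term. We determine when this price is necessary in the worst case.

Let the data lie in a Euclidean ball of radius $B$, let training points be certified at radius $R\le B/2$, and let test attacks have radius $0<r<R$. Fix these radii and the number of classes, let the noise level $\sigma$ tend to zero in dimension $d\gg\sigma^{-2}$, and write the sample size as $\exp(t^2/2\sigma^2)$. We find two explicit thresholds $t_0<t_1$. Above $t_1$, the KL term can be deleted, simultaneously for all measurable base classifiers. Below $t_1$, their bound is asymptotically optimal among monotone functions of the empirical loss and the KL divergence, apart from its logarithmic confidence term. Clipping the norm of the test input, with no retraining, lowers the threshold to $t_0=\sqrt{B^2-r^2}-\sqrt{R^2-r^2}$. Below $t_0$, every learner has adversarial risk at least $1/2-o(1)$ on some perfectly certifiable binary problem.

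## 1 INTRODUCTION

Randomized smoothing (Cohen et al., 2019) gives pointwise robustness guarantees for networks of any size. Mustafa et al. (2024) combined it with PAC-Bayes analysis, following Dziugaite and Roy (2017), and obtained non-vacuous bounds on the adversarial risk of stochastic networks. Their method uses two kinds of noise. Input noise makes the training loss certifiable, and weight noise makes it generalize.

Input noise also restricts which functions a network can express, whatever its weights are. The PAC-Bayes bound takes no credit for this. It is therefore natural to ask how much smoothing itself contributes to generalization, and whether the KL term can be reduced or removed.

In this paper, we answer this question on the exponential scale, for bounded high-dimensional data and small noise. If the training and test radii agree, smoothing contributes nothing in the worst case. If the test radius is smaller, there is a sharp transition. Below a critical sample size the PAC-Bayes bound is attained, up to its confidence term. Above it, no complexity measure of the network is needed.

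The critical sample size can be reduced exponentially by shrinking the test input towards the origin before smoothing, and the reduced exponent is optimal among all learners. As $r$ approaches $R$, the two exponents tend to $(B^2+2BR)/2\sigma^2$ and $(B^2-R^2)/2\sigma^2$. Thus a larger radius makes certifiable problems easier to learn, while making the training certificates of an unclipped network less reliable.

## 2 RELATED WORK

**PAC-Bayes Bounds And Their Tightness** Our starting point is Theorem 1 of Mustafa et al. (2024). Langford (2005) and Foong et al. (2021) study the tightness of Occam and PAC-Bayes bounds for general losses, and Livni and Moran (2020) give a learnable class that PAC-Bayes analysis cannot handle. We use the standard product prior with independent errors. The new question is how many independent errors a smoothed classifier can make.

**Robust Learning With Two Radii** Ashtiani et al. (2023) study learners that compete with classifiers robust at a larger radius. Raman et al. (2023) study related relaxations for losses that threshold the error probability under noise. These works bound sample complexity through the VC dimension of the base class. Norm-based bounds, such as that of Xiao et al. (2023), depend on the architecture. Our base class contains every measurable function.

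**Smoothed Empirical Measures** For a distribution of diameter $D$, Goldfeld et al. (2020, Corollary 1) bound the expected $\chi^2$-divergence between the smoothed empirical and population measures by $e^{D^2/\sigma^2}/n$. This is the closest dimension-free result known to us. It controls the average error under noise of all base classifiers, but it does not compare their certified and adversarial losses.

**Gaussian Channels** Formally setting $r=R=0$ makes both of our exponents equal to $B^2/2\sigma^2$, the capacity threshold familiar from channel resolvability (Han and Verdú, 1993). At $r=0$, the value $t_0=B-R$ corresponds to the sphere-packing exponent of the infinite-bandwidth Gaussian channel (Gallager, 1968). We borrow orthogonal codes and density truncation from this literature. We also use the erasure-decoding regions of Forney (1968), and the idea of enlarging decoding regions from Ahlswede et al. (1976). To our knowledge, the thresholds for $r>0$ and the optimality of clipping are new.

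## 3 KL-FREE GENERALIZATION BOUNDS FOR SMOOTHED CLASSIFIERS

Section 3.1 fixes the notation, and Section 3.2 states the main result. Sections 3.3 and 3.4 give the finite-sample upper bounds behind it. The matching examples are in Section 4, and all proofs are in Appendix A.

### 3.1 Problem Setting

Let $\mathcal X=\{x\in\mathbb R^d:\|x\|\le B\}$ and $\mathcal Y=[K]$ with $K\ge2$. The sample $S$ consists of $n$ independent draws from a distribution $P$ on $\mathcal X\times\mathcal Y$. A *base classifier* is any measurable map $h:\mathbb R^d\to\mathcal Y$. Put
$$p_c(x)=\Pr[h(x+\epsilon)=c],\qquad \epsilon\sim\mathcal N(0,\sigma^2I).$$
The smoothed classifier is $g_h(x)=\arg\max_c p_c(x)$, with ties going to the smallest index.

For a classifier $g$, the adversarial loss $\ell^{\rm adv}_r(x,y,g)$ equals $1$ if $g(\tilde x)\ne y$ for some $\tilde x\in\mathbb R^d$ with $\|\tilde x-x\|<r$, and equals $0$ otherwise. The attack may leave $\mathcal X$. The expectation of this loss under $P$ is $L_r(g)$.

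**Definition 1 (Certified Loss).** Let $\Phi$ be the standard normal distribution function. Set $\tilde\ell_R(x,y,h)=0$ if
$$\Phi^{-1}(p_y(x))-\Phi^{-1}\Big(\max_{c\ne y}p_c(x)\Big)\ge \frac{2R}{\sigma},$$
and $\tilde\ell_R(x,y,h)=1$ otherwise. Its average over $S$ is $\widehat L_R(h)$.

This is the loss of Mustafa et al. (2024) with exact class probabilities. Replacing the probabilities by valid bounds can only increase it.

For a distribution $Q$ on base classifiers, let $L_r(Q)=\mathbb E_{h\sim Q}L_r(g_h)$ and $\widehat L_R(Q)=\mathbb E_{h\sim Q}\widehat L_R(h)$. Write $\mathrm{KL}(\hat p,p)$ for the Bernoulli divergence, and let $\mathrm{KL}^{-1}(\hat p,c)=\sup\{p:\mathrm{KL}(\hat p,p)\le c\}$. Their theorem implies that for any prior $Q^0$ and any $r\le R$, with probability at least $1-\delta$, every $Q$ satisfies
$$L_r(Q)\le \mathrm{KL}^{-1}\Big(\widehat L_R(Q),\frac{\mathrm{KL}(Q\|Q^0)+\ln(2\sqrt n/\delta)}{n}\Big).\tag{1}$$

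To compare (1) with possible improvements, call a function $F(\hat p,k)$ a *valid certificate* if it is nondecreasing in both arguments and, for every $P$ and $Q^0$, with probability at least $1-\delta$,
$$L_r(Q)\le F\big(\widehat L_R(Q),\mathrm{KL}(Q\|Q^0)\big)\quad\text{for all }Q.$$
Here $\delta\in(0,1)$, and $F$ may depend on $n,\delta,d,K,B,R,r,\sigma$.

**Standing Assumption** Except in Proposition 1, we assume $0<r<R\le B/2$. We write $\kappa=B/\sigma$. The constants $C$, $\kappa_0$ and those hidden in $O(\cdot)$ depend only on $K$, $r/B$ and $R/B$.

### 3.2 The Two Thresholds

Put $\Delta=(R^2-r^2)/2$ and define
$$t_0=\sqrt{B^2-r^2}-\sqrt{R^2-r^2},\qquad
t_1=\begin{cases}\sqrt{(B+r)^2-R^2}&\text{if }\Delta\le Br,\\ B+r-\Delta/B&\text{if }\Delta>Br.\end{cases}$$
These satisfy $0<t_0<t_1\le\sqrt2\,B$. Let $\Pi_a$ denote the Euclidean projection onto the centered ball of radius $a$.

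**Theorem 1 (Main Result).** *Fix $K\ge2$, $0<r<R\le B/2$, $\delta\in(0,1)$ and $t>0$. Let $\sigma\to0$ with $d\sigma^2\to\infty$, and let $n=\lceil\exp(t^2/2\sigma^2)\rceil$.*

*(a) If $t>t_1$, then for every $P$, with probability at least $1-\delta$, all base classifiers satisfy $L_r(g_h)\le\widehat L_R(h)+o(1)$.*

*(b) If $t<t_1$, then every valid certificate satisfies $F(\hat p,k)\ge(1-o(1))\,\mathrm{KL}^{-1}(\hat p,k/n)$ for all $\hat p\in[0,1)$ and $k\in[0,\infty)$.*

*(c) If $t>t_0$, then the conclusion of (a) holds with $g_h\circ\Pi_a$ in place of $g_h$, for a data-independent radius $a=t_0+O(\sigma)$.*

*(d) If $t<t_0$, then every learner has expected adversarial risk at least $1/2-o(1)$ on some two-label distribution for which a base classifier has $\tilde\ell_R=0$ almost surely.*

Parts (a) and (b) leave no intermediate exponent at which smoothing gives only a partial discount on the KL term. Parts (c) and (d) show how much is gained by changing the deployed classifier. For example, when $B=2R$ and $r=R/2$, we have $t_1^2=5.25R^2$ and $t_0^2\approx1.15R^2$. Clipping then reduces the critical sample size from $n$ to about $n^{0.22}$.

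The proof estimates the following notion of capacity.

**Definition 2 (Shattering).** A rule $h\mapsto G_h$ *shatters* a finite set $Z\subset\mathcal X\times\mathcal Y$ if, for every $T\subset Z$, some base classifier $h$ has $\ell_r^{\rm adv}(\cdot,G_h)=1$ on $T$ and $\tilde\ell_R(\cdot,h)=0$ on $Z\setminus T$.

An upper bound on the size of shattered sets gives uniform convergence. A large shattered set supports a prior on which (1) is nearly attained. Theorems 2–5 make this quantitative.

**Comparison To Related Work** Table 1 lists the complexity term that is divided by $n$ in each bound, ignoring logarithms of $n$.

| Result | Quantity controlled | Complexity term |
|---|---|---|
| Mustafa et al. (2024) | Adversarial risk of a stochastic smoothed network | $\mathrm{KL}(Q\Vert Q^0)$ |
| Goldfeld et al. (2020) | Average error under noise, all $h$ | $e^{4B^2/\sigma^2}$ |
| Theorem 2 | Adversarial risk of $g_h$, all $h$ | $e^{t_1^2/2\sigma^2+O(\ln\kappa)}$ |
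| Theorem 3 | Adversarial risk of $g_h\circ\Pi_a$, all $h$ | $e^{t_0^2/2\sigma^2+O(\kappa)}$ |

Table 1: Generalization bounds under Gaussian input noise.

**On The Need For Two Radii** Without a gap between the radii, there is no transition, even in the plane.

**Proposition 1.** *Let $r=R>0$ and $d\ge2$. For all $B,\sigma>0$ and all $n$, every valid certificate satisfies $F(\hat p,k)\ge\mathrm{KL}^{-1}(\hat p,k/n)$ for $\hat p\in[0,1)$ and $k\in[0,\infty)$.*

### 3.3 Removing The KL Term

For a sufficiently large absolute constant $c$, write
$$\varepsilon(V)=c\sqrt{\frac{V\ln^2(2n)+\ln(2/\delta)}{n}}.$$

**Theorem 2.** *Let $\kappa\ge\kappa_0$ and $V_1=\kappa^C\exp(t_1^2/2\sigma^2)$. In every dimension, the rule $h\mapsto g_h$ shatters at most $V_1$ points. For every $P$ and $n$, with probability at least $1-\delta$,*
$$L_r(g_h)\le\widehat L_R(h)+\varepsilon(V_1)\quad\text{for all base classifiers }h.$$

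The bound covers deterministic networks, and by averaging it covers every posterior $Q$.

We outline the argument. Call a point isolated if its Gaussian density dominates the sum of the other points' densities on an event of probability about $\Phi(-r/\sigma)$. A random half of a large shattered set must contain many isolated points. We enlarge the corresponding events by Gaussian isoperimetry. Averaging log-likelihood ratios shows that the enlarged events have limited overlap, which bounds their number. The two formulas for $t_1$ come from two choices of the enlargement radius.

### 3.4 Clipping The Input

The next bound uses the same network and the same training certificates. Only the test input is changed.

**Theorem 3.** *Suppose also that $R\ge\max\{r+3\sigma,\ \sigma\ln(8K)\}$. Put*
$$a=\sqrt{B^2-r^2}-\sqrt{(R-3\sigma)^2-r^2},\qquad V_0=64K\exp\Big(\frac{a^2}{2\sigma^2}+\frac{2a}{\sigma}\Big).$$
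*In every dimension, $\ell_r^{\rm adv}(x,y,g_h\circ\Pi_a)\le\tilde\ell_R(x,y,h)$ on $\mathcal X\times\mathcal Y$. For every $P$ and $n$, with probability at least $1-\delta$,*
$$L_r(g_h\circ\Pi_a)\le\widehat L_R(h)+\varepsilon(V_0)\quad\text{for all base classifiers }h.$$

The proof of (1) bounds the population value of $\tilde\ell_R$. By the pointwise inequality, (1) therefore remains true after clipping.

The idea is to spend the unused certified radius on moving the attacked point towards the origin. The clipped point stays within $R-3\sigma$ of the clean point, and it lies in a smaller ball, where smoothed classifiers have less capacity.

## 4 HARD INSTANCES

Both examples use nearly orthogonal directions and two labels. Their base classifiers threshold maxima and minima of $M$ affine functions, so they are ReLU networks with $O(Md)$ weights.

### 4.1 The PAC-Bayes Bound Is Attained Below $t_1$

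**Theorem 4.** *Let $\kappa\ge\kappa_0$ and $d\ge2$, and let $M$ be a positive integer with*
$$\ln M\le \frac{t_1^2}{2\sigma^2}-C\Big(\ln\kappa+\frac{\kappa^3}{\sqrt d}\Big).$$
*Then $h\mapsto g_h$ shatters $M$ points. Every valid certificate satisfies*
$$F(\hat p,k)\ge(1-n/M)\,\mathrm{KL}^{-1}(\hat p,k/n)\qquad(0\le\hat p<1,\ 0\le k<\infty).$$

For $d\ge\kappa^6$, Theorems 2 and 4 determine the largest size of a shattered set up to a factor polynomial in $\kappa$.

### 4.2 No Learner Succeeds Below $t_0$

**Theorem 5.** *Let $\kappa\ge\kappa_0$ and $d\ge2$, and let $M$ be a positive integer with*
$$\ln M\le \frac{t_0^2}{2\sigma^2}-C\Big(\ln\kappa+\frac{\kappa^3}{\sqrt d}\Big).$$
*Let $\mathcal A$ be any possibly randomized learner that maps $n$ examples to a measurable classifier. There are a two-label distribution $P$ and a base classifier $h$ such that $\tilde\ell_R(\cdot,h)=0$ almost surely and*
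$$\mathbb E\,L_r(\mathcal A(S))\ge\tfrac12(1-n/M).$$

The learner need not use smoothing. Hence no choice of architecture, preprocessing or data-dependent prior improves the exponent of Theorem 3.

### 4.3 The Thresholds Are Worst-Case Statements

Both thresholds are exponential in $\kappa^2$, so we claim no numerical improvement on MNIST or CIFAR-10. Theorem 4 allows better bounds for particular priors or distributions. We have not determined the exponents for $d=O(\kappa^2)$ or for $R>B/2$.

## References

R. Ahlswede, P. Gács, and J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 34, 1976.

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021. arXiv:2107.08444.

H. Ashtiani, V. Pathak, and R. Urner. Adversarially robust learning with tolerance. In *ALT*, 2023.

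C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30, 1975.

J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. In *ICML*, 2019.

G. K. Dziugaite and D. M. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. In *UAI*, 2017.

A. Y. K. Foong, W. P. Bruinsma, D. R. Burt, and R. E. Turner. How tight can PAC-Bayes be in the small data regime? In *NeurIPS*, 2021.

G. D. Forney. Exponential error bounds for erasure, list, and decision feedback schemes. *IEEE Transactions on Information Theory*, 14, 1968.

R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Transactions on Information Theory*, 66, 2020. arXiv:1905.13576.

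T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39, 1993.

J. Langford. Tutorial on practical prediction theory for classification. *Journal of Machine Learning Research*, 6, 2005.

R. Livni and S. Moran. A limitation of the PAC-Bayes framework. In *NeurIPS*, 2020.

W. Mustafa, P. Liznerski, A. Ledent, D. Wagner, P. Wang, and M. Kloft. Non-vacuous generalization bounds for adversarial risk in stochastic neural networks. In *AISTATS*, 2024.

V. Raman, U. Subedi, and A. Tewari. On proper learnability between average- and worst-case robustness. In *NeurIPS*, 2023.

H. Salman, J. Li, I. Razenshteyn, P. Zhang, H. Zhang, S. Bubeck, and G. Yang. Provably robust deep learning via adversarially trained smoothed classifiers. In *NeurIPS*, 2019.

J. Xiao, R. Sun, and Z.-Q. Luo. PAC-Bayesian spectrally-normalized bounds for adversarially robust generalization. arXiv:2310.06182, 2023.

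## A MISSING PROOFS

We rescale so that $\sigma=1$. Under the standing assumption, $B=\kappa$, and $r$, $R$ and $R-r$ are fixed positive multiples of $B$. Let $\gamma_x=\mathcal N(x,I)$, with density $w_x$. Facts 1–4 are stated in Appendix B.

### A.1 Consequences Of Shattering

Put $\beta=(K-1)\Phi(-R)$. For a base classifier $h$ and a label $y$, the error set $A=\{z:h(z)\ne y\}$ satisfies
$$\gamma_x(A)\le\Phi(-R)\ \Longrightarrow\ \tilde\ell_R(x,y,h)=0\ \Longrightarrow\ \gamma_x(A)\le\beta,\tag{2}$$
$$g_h(x)\ne y\ \Longrightarrow\ \gamma_x(A)\ge\tfrac12.\tag{3}$$
Only the second implication in (2) needs comment. If $c$ is the most likely wrong label, then $p_y\le1-p_c$, so $\Phi^{-1}(p_y)\le-\Phi^{-1}(p_c)$. Definition 1 then gives $p_c\le\Phi(-R)$.

**Lemma 1.** *Let $G_h=g_h$ for all $h$, or $G_h=g_h\circ\Pi_a$ for all $h$. Suppose that $\ell_r^{\rm adv}(\cdot,G_h)\le\tilde\ell_R(\cdot,h)$ for all $h$, and that the rule shatters at most $V\ge1$ points. Then, with probability at least $1-\delta$, all $h$ satisfy $L_r(G_h)\le\widehat L_R(h)+\varepsilon(V)$.*

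*Proof.* Write $u_h\le v_h$ for the two losses. Define a partial concept that equals $1$ where $u_h=1$, equals $0$ where $v_h=0$, and is undefined elsewhere. These partial concepts have VC dimension at most $V$.

Let $S'$ be an independent copy of $S$, and let $n\eta^2\ge2$. Symmetrization with Chebyshev's inequality gives
$$\Pr[\exists h:\mathbb E_Pu_h>\mathbb E_Sv_h+\eta]\le2\Pr[\exists h:\mathbb E_{S'}u_h>\mathbb E_Sv_h+\eta/2].$$
By Fact 4, there are $\exp(O(V\ln^2(2n)))$ binary functions on $S\cup S'$ such that, for each $h$, one of them satisfies $u_h\le f\le v_h$. The event on the right then forces $\mathbb E_{S'}f-\mathbb E_Sf>\eta/2$ for one of these functions.

Swap corresponding points of $S$ and $S'$ independently at random. For each $f$, Hoeffding's inequality bounds the probability of this deviation by $e^{-n\eta^2/8}$. A union bound with $\eta=\varepsilon(V)$ finishes the proof. ∎

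The events above are universally measurable. Indeed, base classifiers modulo null sets form a Polish space under the metric $\gamma_0(h\ne h')$, and both losses are Borel in $(h,x,y)$.

**Lemma 2.** *For any radii $r\le R$, if $h\mapsto g_h$ shatters $M$ points, then every valid certificate satisfies $F(\hat p,k)\ge(1-n/M)\mathrm{KL}^{-1}(\hat p,k/n)$ for $\hat p\in[0,1)$ and $k\in[0,\infty)$.*

*Proof.* Let $P$ be uniform on the shattered set, and choose a witness $h_T$ for every subset $T$. Put $p=\mathrm{KL}^{-1}(\hat p,k/n)$.

The prior draws $h_T$, where each point belongs to $T$ independently with probability $p$. Given $S$, the posterior changes this probability to $\hat p$ at the sampled points. For every $S$ in the support,
$$\widehat L_R(Q)\le\hat p,\qquad \mathrm{KL}(Q\|Q^0)\le n\,\mathrm{KL}(\hat p,p)\le k,\qquad L_r(Q)\ge p(1-n/M).$$
Validity and monotonicity of $F$ give the claim. ∎

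### A.2 Proof Of Theorem 2

For a finite set $U\subset\mathcal X$, let $W_U=\sum_{x\in U}w_x$. Given $\lambda>0$ and $\rho\in\mathbb R$, call $x$ *isolated from $U$* if
$$\gamma_x(E_x)\ge\Phi(-\rho),\qquad\text{where } E_x=\{z:w_x(z)>\lambda W_{U\setminus\{x\}}(z)\}.$$

**Lemma 3.** *For every $s\ge0$ and every finite $U\subset\mathcal X$, the number of points of $U$ isolated from $U$ is at most*
$$m:=\frac{1+sB+e^{1+sB}/\lambda}{\Phi(s-B-\rho)}.$$

*Proof.* Let $x$ be isolated, and let $E_x^s=E_x+\{v:\|v\|\le s\}$. Fact 1 gives $\gamma_0(E_x)\ge\Phi(-B-\rho)$. Fact 2 then gives $\gamma_0(E_x^s)\ge\Phi(s-B-\rho)$. It suffices to show that each $z$ lies in at most $1+sB+e^{1+sB}/\lambda$ of these sets, and to integrate against $\gamma_0$.

Suppose that $z$ lies in the sets of $x_0,\dots,x_k$, where $k\ge1$. Choose $v_j$ with $\|v_j\|\le s$ and $z+v_j\in E_{x_j}$. By the definition of $E_{x_j}$ and the concavity of the logarithm,
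$$-\ln(\lambda k)>\ln\Big(\frac1k\sum_{i\ne j}\frac{w_{x_i}(z+v_j)}{w_{x_j}(z+v_j)}\Big)\ge\frac1k\sum_{i\ne j}\Big(\ln\frac{w_{x_i}(z)}{w_{x_j}(z)}+\langle x_i-x_j,v_j\rangle\Big).$$

Average over $j$. The log-ratios at $z$ cancel in pairs. If $\bar x$ is the mean of the $k+1$ points, then $\sum_{i\ne j}(x_i-x_j)=(k+1)(\bar x-x_j)$. The average of $\|\bar x-x_j\|^2$ is at most that of $\|x_j\|^2$, hence at most $B^2$. Cauchy–Schwarz now yields
$$\ln(\lambda k)<(1+1/k)\,sB.$$
So either $k\le sB$ or $k<e^{1+sB}/\lambda$. ∎

**Lemma 4.** *Let $16\beta\le\alpha\le1$, and let $X\subset\mathcal X$ have $M$ points. Suppose that for each $T\subset X$ there is a measurable set $A_T$ with $\gamma_x(A_T)\ge\alpha$ for $x\in T$ and $\gamma_x(A_T)\le\beta$ for $x\in X\setminus T$. Define $N,\theta,\lambda,\rho$ by*
$$N=8\ln(16/\alpha),\qquad\theta=\frac{\alpha}{4\beta},\qquad\lambda=\frac\theta N,\qquad\Phi(-\rho)=\frac\alpha4.$$
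*Then $M\le\max\{N,4m\}$, where $m$ is given by Lemma 3 for any $s\ge0$.*

*Proof.* Assume $M>N$. Let $U$ be a uniformly random subset of $X$, and let $T=X\setminus U$. We bound
$$J=\mathbb E\int_{A_T}\sum_{x\in X}\min\{w_x(z),\lambda W_U(z)\}\,dz$$
from both sides.

*Lower bound.* Whether $x$ is isolated from $U$ is independent of whether $x\in U$. The expected number of isolated points is therefore the same in $T$ as in $U$, and it is at most $m$ by Lemma 3. Each non-isolated $x\in T$ contributes at least $\gamma_x(A_T\setminus E_x)\ge3\alpha/4$ to the integral. Hence
$$J\ge\tfrac34\alpha\,(M/2-m).\tag{4}$$

*Upper bound.* Fix $z$, and put $H(\tau)=\sum_{x\in X}\min\{w_x(z),\tau\}$. The ratio $H(\tau)/\tau$ is continuous and nonincreasing, with limits $M$ and $0$. Choose $\tau>0$ with $H(\tau)=N\tau$.

The random sum $\sum_{x\in U}\min\{w_x(z),\tau\}$ has mean $N\tau/2$. The squared ranges of its independent terms add up to at most $N\tau^2$. By Hoeffding's inequality, $W_U(z)\ge N\tau/4$ except with probability at most $e^{-N/8}=\alpha/16$.

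When this inequality holds, $\lambda W_U(z)\ge\theta\tau/4\ge\tau$, and therefore
$$H(\lambda W_U(z))\le N\lambda W_U(z)=\theta W_U(z).$$
Otherwise we use $H\le W_X(z)$. Integrating over $z$ gives
$$J\le\theta\,\mathbb E\sum_{x\in U}\gamma_x(A_T)+\frac{\alpha}{16}\int W_X\le\frac{\theta\beta M}{2}+\frac{\alpha M}{16}=\frac{3\alpha M}{16}.$$
Together with (4), this gives $M\le4m$. ∎

*Proof of Theorem 2.* Take a shattered set, and let $X$ be the inputs carrying one fixed label. By (2), (3) and Fact 1, the error sets of the witnesses satisfy the hypothesis of Lemma 4 with $\alpha=\Phi(-r)$, provided that $\alpha\ge16\beta$.

Fact 3 gives $\ln(\alpha/\beta)=\Delta+O(\ln B)$, so this condition holds for large $B$. It also gives
$$N=O(B^2),\qquad\ln\lambda=\Delta+O(\ln B),\qquad r^2\le\rho^2\le r^2+O(\ln B).$$
In particular, $\rho=r+O(\ln B/B)$.

Choose $s=\max\{r,\Delta/B\}$, so that $sB\ge\Delta$ and $s\le B/2$. Then
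$$\ln m\le sB-\Delta+\tfrac12(B+r-s)^2+O(\ln B).$$
If $s=r$, the main term is $Br-\Delta+B^2/2$. If $s=\Delta/B$, it is $\frac12(B+r-\Delta/B)^2$. In both cases it equals $t_1^2/2$.

Summing over the $K$ labels bounds the size of the shattered set by $V_1$. The pointwise hypothesis of Lemma 1 holds by Fact 1, and that lemma gives the risk bound. ∎

### A.3 Proof Of Theorem 3

Put $b=\sqrt{B^2-r^2}$ and $R'=R-3\ge r$, so that $r^2+(b-a)^2=R'^2$. The proof has three steps.

**Step 1: the clipped point stays close.** Let $\|x\|\le B$, $\|\tilde x-x\|<r$ and $x'=\Pi_a\tilde x$. We claim that $\|x'-x\|\le R'$.

This is clear if $x'=\tilde x$. Otherwise $x'=\theta\tilde x$ with $\theta=a/\|\tilde x\|\in(0,1)$, and
$$\begin{aligned}\|x-x'\|^2&=\theta\|x-\tilde x\|^2+(1-\theta)\|x\|^2-\theta(1-\theta)\|\tilde x\|^2\\&\le B^2+a^2-\theta b^2-a^2/\theta\\&\le B^2+a^2-2ab=R'^2.\end{aligned}$$

**Step 2: an attack is visible to a truncated density.** Put
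$$\tau=16\beta e^{a^2/2+2a},\qquad\tilde w_x=\min\{w_x,\tau w_0\}.$$
Suppose that $g_h(x')\ne y$, and let $A=\{h\ne y\}$. By (3), $\gamma_{x'}(A)\ge1/2$. For every $v$,
$$\frac{w_v(z)}{w_{x'}(z)}=\exp\Big(\langle v-x',z-x'\rangle-\tfrac12\|v-x'\|^2\Big).$$
Under $\gamma_{x'}$, the inner product falls below $-2\|v-x'\|$ with probability at most $\Phi(-2)<1/8$. Apply this with $v=x$ and with $v=0$. On a subset of $A$ of $\gamma_{x'}$-measure at least $1/4$, we obtain
$$w_x\ge e^{-R'^2/2-2R'}w_{x'}\ge e^{R-R^2/2}w_{x'}\ge16\beta\,w_{x'},\qquad\tau w_0\ge16\beta\,w_{x'}.$$
Here we used $e^R\ge8K$ and $\beta\le\frac K2e^{-R^2/2}$. Consequently,
$$\ell_r^{\rm adv}(x,y,g_h\circ\Pi_a)=1\ \Longrightarrow\ \int_A\tilde w_x\ge4\beta.\tag{5}$$
Since $\tilde w_x\le w_x$, (2) and (5) prove the pointwise inequality.

**Step 3: shattered sets are small.** Consider $M$ shattered inputs $x_1,\dots,x_M$ with a common label, and let $A_T$ be the error sets of the witnesses. Choose $T\subset[M]$ uniformly at random. Put $\xi_j=1$ for $j\in T$ and $\xi_j=-2$ otherwise, and let
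$$Y(z)=\sum_j\xi_j\frac{\tilde w_{x_j}(z)}{\tau w_0(z)}.$$
For $v\in[0,1]$, convexity and the endpoint values give $(e^{v/4}+e^{-v/2})/2\le1$. By independence, $\mathbb E\,Y(z)_+\le4\,\mathbb E\,e^{Y(z)/4}\le4$. Now (2) and (5) give
$$M\beta\le\mathbb E\sum_j\xi_j\int_{A_T}\tilde w_{x_j}\le\tau\int\mathbb E\,Y_+\,d\gamma_0\le4\tau.$$
Thus $M\le64e^{a^2/2+2a}$. Summing over the labels and applying Lemma 1 completes the proof. ∎

### A.4 Proof Of Theorem 4

We first choose directions for this proof and the next. In both, $\ln M\le B^2$, and the constants in $O(\cdot)$ do not depend on $C$.

Fix a coordinate vector $e_0$, and put $\mu=3B/\sqrt d$. There are unit vectors $u_1,\dots,u_M\perp e_0$ with $|\langle u_i,u_j\rangle|\le\mu$ for $i\ne j$. Indeed, for independent normalized sign vectors in $\mathbb R^{d-1}$, Hoeffding's inequality bounds the failure probability by $M(M-1)e^{-(d-1)\mu^2/2}<1$. Note that $\mu B^2=3B^3/\sqrt d$.

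Write $t=t_1$ and $\nu=(B-t)_+$. Both cases in the definition of $t_1$ give
$$(B+r)^2+\nu^2=t^2+R^2.\tag{6}$$
Let $x_j=Bu_j$, with label $1$, and put $s=B+r-1/B$. For $T\subset[M]$, define
$$A_T=\Big\{z:\ \max_{j\in T}\langle u_j,z\rangle\ge s,\quad\max_{i\notin T}\langle u_i,z\rangle\le t\Big\},$$
where an empty maximum is $-\infty$. Let $h_T$ equal $2$ on $A_T$ and $1$ elsewhere.

*Points outside $T$ are certified.* Let $i\notin T$. Every $z\in A_T$ satisfies $\langle su_j-\nu u_i,z\rangle\ge s^2-\nu t$ for some $j\in T$. By Fact 3 and the identity $\nu(B-t)=\nu^2$, each of these halfspaces has $\gamma_{x_i}$-measure at most
$$\exp\big(-\tfrac12(s^2+\nu^2)+O(\mu B^2)\big).$$
By (6) and a union bound,
$$\gamma_{x_i}(A_T)\le M\exp\big(-\tfrac12(t^2+R^2)+O(1+\mu B^2)\big)\le\Phi(-R)$$
when $C$ is large enough. By (2), $x_i$ is certified.

*Points in $T$ can be attacked.* Let $j\in T$ and $\tilde x=(B+r-\frac1{2B})u_j$. For large $B$, we have $\|\tilde x-x_j\|<r$ and
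$$\gamma_{\tilde x}(\langle u_j,z\rangle\ge s)=\Phi\big(\tfrac1{2B}\big)\ge\tfrac12+\tfrac1{6B}.$$
Fact 3, applied to the vectors $tu_i$, gives
$$\gamma_{\tilde x}\Big(\max_{i\notin T}\langle u_i,z\rangle>t\Big)\le Me^{-t^2/2+O(\mu B^2)}<\tfrac1{6B}$$
when $C$ is large enough. Hence $\gamma_{\tilde x}(A_T)>1/2$, and $g_{h_T}(\tilde x)=2$.

The $M$ points are therefore shattered, and Lemma 2 applies. ∎

### A.5 Proof Of Theorem 5

Call the two labels $\pm1$. Take $e_0$, the $u_j$ and $\mu$ as in Appendix A.4, and put
$$b=\sqrt{B^2-r^2},\qquad s=\sqrt{R^2-r^2+4\ln B},\qquad t=b-s.$$
Since $R\le B/2$, we have $s\le b/2\le t$ for large $B$. Also $t^2=t_0^2-O(\ln B)$.

For $\xi\in\{\pm1\}^M$, let $P_\xi$ be uniform on the examples $(x_j,\xi_j)$, where
$$x_j=bu_j+\xi_j(r-1/B)e_0\in\mathcal X.$$

*Every $P_\xi$ is certifiable.* Write $z_j=\langle u_j,z\rangle-t$ and $z_0=\frac{2r}{b}\langle e_0,z\rangle$. Define
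$$f_\pm(z)=\max\Big\{0,\max_{j:\,\xi_j=\pm1}z_j\Big\},\qquad h_\xi(z)=\operatorname{sign}\big(f_+(z)-f_-(z)+z_0\big).$$
We count ties as errors, so by symmetry it suffices to treat $\xi_j=1$. An error implies
$$(z_j)_++z_0\le\omega:=\max\Big\{0,\max_{i\ne j}z_i\Big\}.$$
Since $s\le b/2\le t$, it follows that $sz_j+\frac b2z_0\le t\omega$. With $v=-su_j-re_0$, the error set is therefore covered by the halfspaces
$$\{\langle v,z\rangle\ge-st\}\qquad\text{and}\qquad\{\langle v+tu_i,z\rangle\ge t^2-st\},\quad i\ne j.$$

By Fact 3, the first has $\gamma_{x_j}$-measure at most
$$\exp\big(-\tfrac12(s^2+r^2)+r/B\big)\le2B^{-2}e^{-R^2/2}\le\tfrac12\Phi(-R)$$
for large $B$. For each of the others, the same calculation gives an extra factor $e^{-t^2/2+O(\mu B^2)}$, which is at most $1/M$ when $C$ is large enough. The total error probability is at most $\Phi(-R)$. By (2), $h_\xi$ certifies every support point.

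*Every learner fails on some $P_\xi$.* Draw $\xi$ uniformly, and condition on the sampled indices. If $j$ is not among them, the learner's output is independent of $\xi_j$. Its prediction at $bu_j$ then differs from $\xi_j$ with probability at least $1/2$.

Since $\|bu_j-x_j\|<r$, such a prediction is an adversarial error at $x_j$. At least $M-n$ indices are unsampled, so the expected risk, averaged over $\xi$, is at least $\frac12(1-n/M)$. Some $\xi$ attains at least this average. ∎

### A.6 Proof Of Theorem 1

The assumption $d\sigma^2\to\infty$ gives $\ln\kappa+\kappa^3/\sqrt d=o(\kappa^2)$. In the original units, $\ln V_i=(1+o(1))\,t_i^2/2\sigma^2$ for $i=0,1$. Thus $\varepsilon(V_i)\to0$ when $t>t_i$, and Theorems 2 and 3 give (a) and (c).

When $t<t_i$, the largest admissible $M$ in the corresponding lower bound satisfies $n/M\to0$. Theorems 4 and 5 give (b) and (d). ∎

### A.7 Proof Of Proposition 1

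Fix any $M$. Take distinct $\zeta_1,\dots,\zeta_M\in[-B,B]$, and give the points $x_j=\zeta_je_1$ the label $1$. Let $T\subset[M]$, and put $\xi_j=1$ on $T$ and $\xi_j=-1$ off $T$.

Gaussian convolution preserves the degree and leading coefficient of a polynomial, so it is a bijection on polynomials of degree less than $M$. By interpolation, there is a polynomial $\psi$ with $\mathbb E\,\psi(\zeta_j+Z)=\xi_j$ for all $j$, where $Z\sim\mathcal N(0,1)$.

Let $h_T$ equal $2$ on $A_T=\{z:z_2\ge R-\eta\psi(z_1)\}$ and $1$ elsewhere. Since $\Phi''$ is bounded, for fixed $v$ and $\eta\downarrow0$,
$$\gamma_{x_j+ve_2}(A_T)=\mathbb E\,\Phi\big(v-R+\eta\psi(\zeta_j+Z)\big)=\Phi(v-R)+\eta\xi_j\Phi'(v-R)+o(\eta).$$
Choose $\eta>0$ small. For $j\notin T$, the value at $v=0$ is below $\Phi(-R)$, so $x_j$ is certified. For $j\in T$, the value at $v=R$ exceeds $1/2$, and by continuity so does the value at some $v\in(0,R)$.

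Sets of every size are thus shattered. Let $M\to\infty$ in Lemma 2. ∎

## B BACKGROUND RESULTS

We use the following known results, stated for $\sigma=1$.

**Fact 1 (Cohen et al., 2019; Salman et al., 2019).** *If $\gamma_x(A)\ge\Phi(c)$, then $\gamma_{x'}(A)\ge\Phi(c-\|x-x'\|)$. Consequently, $\ell_r^{\rm adv}(x,y,g_h)\le\tilde\ell_R(x,y,h)$ for $r\le R$.*

**Fact 2 (Gaussian Isoperimetry; Borell, 1975).** *If $\gamma_0(A)\ge\Phi(c)$ and $s\ge0$, then $\gamma_0(A+\{v:\|v\|\le s\})\ge\Phi(c+s)$.*

**Fact 3 (Gaussian Tails).** *For $u\ge0$,*
$$\frac{e^{-u^2/2}}{3(1+u)}\le\Phi(-u)\le\frac12e^{-u^2/2}.$$
*For all $v,x\in\mathbb R^d$ and $c\in\mathbb R$,*
$$\gamma_x\{z:\langle v,z\rangle\ge c\}\le\exp\big(\langle v,x\rangle+\tfrac12\|v\|^2-c\big).$$

**Fact 4 (Quasipolynomial Sauer Lemma; Alon et al., 2021).** *Let $\mathcal H$ be a class of partial $\{0,1\}$-valued functions on at most $N\ge2$ points. Suppose that $\mathcal H$ realizes all binary patterns on no set of more than $V\ge1$ points. Then there is a family of at most $N^{O(V\ln N)}$ total binary functions that contains an extension of every member of $\mathcal H$. The implied constant is absolute.*
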